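# Minimax Covariance Estimation under a Single Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

In covariance sketching, $n$ samples of a $p$-dimensional vector are all multiplied by one $m\times p$ matrix, and a covariance matrix with at most $d$ nonzero entries per row has to be estimated from the result. Dasarathy, Shah, Bhaskar and Nowak showed that $m\approx\sqrt{dp}\log p$ suffices when the covariance of the sketched vector is known exactly, and left the trade-off between $m$ and $n$ open. We determine this trade-off for Gaussian data and $d\le p^{1-\gamma}$.

For every $m\ge C\sqrt{dp}$ and large enough $n$, the minimax entrywise error is of order $(p/m)\sqrt{\log p/n}\cdot p^{\Theta(dp/m^2)}$, and the minimax Frobenius error is $\sqrt{dp}$ times larger. For $C\sqrt{dp\log p}\le m\le p/10$, the minimax spectral error is $(p/m)\sqrt{d/n}+d\sqrt{p/(mn)}$ up to logarithmic factors. This is smaller than the usual thresholding rate by a factor of $\sqrt{\min\{d,p/m\}}$. We attain it in polynomial time with a sketch that measures random sets of coordinates at different precisions. We also prove that no estimator achieves this gain from a Gaussian or a deterministic sketch.

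## 1 Introduction

A symmetric $p\times p$ matrix is called *$d$-distributed sparse* if each of its rows has at most $d$ nonzero entries. For a covariance matrix $\Sigma$, this says that every variable is correlated with only a few others. Given $n$ samples $\mathbf x_1,\dots,\mathbf x_n$, thresholding the sample covariance estimates such a matrix with entrywise error $\sqrt{\log p/n}$ and spectral error $d\sqrt{\log p/n}$ (Bickel and Levina, 2008). The spectral rate is minimax optimal in the sparse regime (Cai and Zhou, 2012).

*Covariance sketching*, introduced by Dasarathy et al. (2015), models situations where the variables can only be measured or stored in pools. One chooses an $m\times p$ matrix $A$ with $m\ll p$ and observes $A\mathbf x_1,\dots,A\mathbf x_n$. The samples are not sparse, so none of them can be reconstructed. Dasarathy et al. proved that $\Sigma$ can still be recovered from the exact matrix $A\Sigma A^\top$ with $m=O(\sqrt{dp}\log p)$, and noted that $m=\Omega(\sqrt{dp})$ is necessary. For finite $n$ they obtained consistency, by treating the whole sampling error as an $\ell_1$ perturbation, whose size is of order $p^2/\sqrt n$. They left the sample complexity, and its dependence on $m$, as an open problem.

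Results for neighboring models do not answer this question. Azizyan et al. (2018) draw a fresh projection for every sample, and Cai and Zhang (2016) treat randomly missing coordinates. In both models every direction is eventually observed, and compression acts like replacing $n$ by $n(m/p)^2$. A single sketch, on the other hand, has a kernel that is never observed. Work on quadratic sketches (Chen et al., 2015; Bahmani and Romberg, 2015; Vayer et al., 2023) counts measurements of the form $\mathbf a^\top\Sigma\mathbf a$. Our class needs at least of order $dp$ such vectors $\mathbf a$, so these sketches do not reduce the dimension of a sample.

**Our Contributions.** We find the minimax rates of covariance sketching, optimizing over both the sketch and the estimator. We assume Gaussian data, $\|\Sigma\|\le2$, and $2\le d\le p^{1-\gamma}$ for a fixed $\gamma>0$. The rates are expressed through
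$$
\tau=\frac{p}{m\sqrt n},\qquad \omega=\frac{dp\log p}{m^2},\qquad \rho=\frac pm\sqrt{\frac dn}+d\sqrt{\frac{p}{mn}}=\tau\Big(\sqrt d+d\sqrt{m/p}\Big).
$$

- *Entrywise and Frobenius error:* For $m\ge C\sqrt{dp}$ and large enough $n$, the minimax entrywise error is of order $\tau\sqrt{\log p}\,e^{\Theta(\omega)}$, and the Frobenius error is $\sqrt{dp}$ times this (Theorems 3.1 and 3.2). So the effective sample size is $n(m/p)^2$ down to $m\approx\sqrt{dp\log p}$, and it falls exponentially in $\omega$ below that point.
- *Spectral error:* For $C\sqrt{dp\log p}\le m\le p/10$, the minimax spectral error is $\min\{\rho,1\}$ up to logarithmic factors (Theorems 4.1 and 4.4). Here the effective sample size gives the wrong answer, since it predicts $d\tau$.
- *Suboptimality of standard sketches:* With a Gaussian sketch, or with any deterministic one, every estimator has spectral error at least $c\min\{d\tau,1\}/\log p$ (Theorem 4.4).

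Our estimators run in polynomial time when $m\ge C\sqrt{dp\log p}$. For smaller $m$ we use exhaustive search. We do not match the constants in the exponent $\Theta(\omega)$, or the logarithms in the spectral rate.

The entrywise bound combines the hashing and medians of Count-Sketch (Charikar et al., 2002), the Dantzig selector (Candès and Tao, 2007), and debiasing on an independent design (Javanmard and Montanari, 2018).

The main difficulty is the spectral norm. Entries just below the noise level $\tau$ are invisible individually, yet they can add up to a matrix of norm $d\tau$. We spend part of the sketch on a random fraction $\mu$ of the rows, where the noise level drops to $\tau\sqrt\mu$. Entries of that size become visible in the sampled rows, and these rows determine their total contribution up to spectral error $\tau\sqrt\mu\cdot\sqrt{d/\mu}=\tau\sqrt d$, for every $\mu$. Trading sampling rate for precision is an idea from streaming algorithms (Indyk and Woodruff, 2005; Andoni et al., 2011). To use it here, we must split the matrix by magnitude with almost no bias. We do so with analytic cutoffs and unbiased Taylor estimates, a device from functional estimation (Nemirovski, 2000).

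The matching lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011). We show that a sparse random matrix can imitate a dense one, much of which lies in the kernel of the sketch.

**Applications.** We note three direct consequences for $m\ge C\sqrt{dp\log p}$.

**(1) Correlation Graphs from Pooled Data.** If the nonzero entries of $\Sigma$ have magnitude at least $\theta$, then $O((p/m)^2\theta^{-2}\log p)$ sketched samples recover its support exactly. This is optimal for $\theta\le c/\sqrt{d\log p}$.

**(2) Principal Components.** The spectral bound gives every eigenvalue of $\Sigma$ within $\tilde O(\rho)$. By the Davis–Kahan theorem, it also gives each eigenspace with spectral gap $g$ within $\tilde O(\rho/g)$.

**(3) Total Measurement Cost.** Spectral error $\epsilon$ is achieved with $nm=\tilde O((dp^2/m+d^2p)/\epsilon^2)$ recorded numbers. When $m\ge p/d$, this is, up to logarithms, the amount that thresholding uses on uncompressed data.

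## 2 Preliminaries

**Notation.** We write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry of $M$. The entrywise product is $\odot$, and $M_I$ is the submatrix with *rows* in $I$. We set
$$\|M\|_{(s)}=\max\{\|M\mathbf y\|:\ \|\mathbf y\|=1,\ \mathbf y\text{ is }s\text{-sparse}\}.$$
Scalar functions act on matrices entrywise. We often use Schur's test: $\|M\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. A *normalized Gaussian* matrix with $q$ rows has i.i.d. $N(0,1/q)$ entries. The sample covariance of $N$ samples is $\Sigma_N=N^{-1}\sum_t\mathbf x_t\mathbf x_t^\top$.

Constants $c,C,C_0$ depend only on $\gamma$, and $p$ is assumed to exceed such a constant. An event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any fixed power of $1/p$ by adjusting the constants in its description. We intersect polynomially many such events without comment. Throughout, $K=\lceil6\log p\rceil$. Appendix A states the standard facts (A1)–(A6) that we use, and proves the three lemmas below.

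**Minimax Error.** Let $\mathcal S_d$ be the set of $d$-distributed sparse positive semidefinite matrices with $\|\Sigma\|\le2$. A *sketch* is a random $m\times p$ matrix $A$, with $m\le p$, whose law does not depend on $\Sigma$. It is independent of the i.i.d. samples $\mathbf x_t\sim N(0,\Sigma)$. An estimator sees $A$ and $A\mathbf x_1,\dots,A\mathbf x_n$.

**Definition 1.** The minimax error in a given norm is the infimum of all $r$ for which some sketch and estimator have error at most $r$, with probability at least $9/10$, for every $\Sigma\in\mathcal S_d$. For the three norms above we denote it by $\mathcal R_{\rm op}$, $\mathcal R_F$ and $\mathcal R_{\max}$.

**Concentration Tools.** The first lemma is a version of the masked covariance bounds of Levina and Vershynin (2012) and Chen et al. (2012). It only requires variances in sparse directions.

**Lemma 2.1.** *Let $(\xi_t,\zeta_t)_{t\le N}$ be i.i.d. copies of a centered jointly Gaussian pair of vectors $(\xi,\zeta)$, each of dimension at most $p$. Suppose that $\operatorname{Var}\langle\mathbf y,\xi\rangle\le\alpha^2$ and $\operatorname{Var}\langle\mathbf y,\zeta\rangle\le\beta^2$ for all $s$-sparse unit vectors $\mathbf y$. Let $M$ be fixed, with $\|M\|_{\max}\le1$ and at most $s\le p$ nonzero entries in each row and column. Then w.o.p.*
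$$
\Big\|M\odot\Big(\frac1N\sum_t\xi_t\zeta_t^\top-\mathbb E\,\xi\zeta^\top\Big)\Big\|\le C\alpha\beta\Big(\sqrt{\frac sN}+\frac sN\Big)\log^2p .
$$

The second lemma concerns the product of a fixed and a random matrix. Its proof follows the concentration and net argument used for such products by Kasiviswanathan and Rudelson (2019).

**Lemma 2.2.** *Let $B$ be normalized Gaussian with $q\ge Cs\log p$ rows and at most $p$ columns, and let $X$ be fixed. Then w.o.p. $\|B\|_{(s)}\le C$ and*
$$
\|XB^\top B\|_{(s)}\le C\Big(\|X\|_{(s)}+\frac{\|X\|_F+\|X\|\sqrt{s\log p}}{\sqrt q}\Big).
$$

A *row sample of rate $\mu$* is a set $I\subseteq[p]$ containing each index independently with probability $\mu$. Its sampling operator is $TX=X_I/\sqrt\mu$. The next lemma is a standard row sampling bound, in the spirit of Rudelson and Vershynin (2007).

**Lemma 2.3.** *Let $X$ be a fixed matrix with at most $p$ columns and with $p$ rows, each of norm at most $b$. Put $\eta_0=Cb\sqrt{\log p/\mu}$. Then w.o.p., for all $\mathbf y$,*
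$$
\big|\|TX\mathbf y\|^2-\|X\mathbf y\|^2\big|\le\tfrac12\big(\|X\mathbf y\|^2+\eta_0^2\|\mathbf y\|^2\big).
$$

## 3 Covariance Sketching under Entrywise and Frobenius Loss

This section treats the two simpler losses. The estimator built here is also the first stage of the spectral estimator. The lower bound is proved in Appendix B.

The construction pools the variables in groups of size about $p/m$. The sum of the corresponding rows of $\Sigma$ has about $dp/m$ nonzero entries, which is few enough to be estimated from $m$ Gaussian measurements. A constant number of independent poolings then separates the rows again.

**Theorem 3.1.** *Let $m\ge C_0\sqrt{dp}$ and $n\ge\log p$, and put $\epsilon=C\tau\sqrt{\log p}\,e^{C\omega}$. There are a sketch and a symmetric estimator $\hat\Sigma$ such that, for every $\Sigma\in\mathcal S_d$, with probability at least $1-1/p$,*
$$
\operatorname{supp}\hat\Sigma\subseteq\operatorname{supp}\Sigma\quad\text{and}\quad\|\hat\Sigma-\Sigma\|_{\max}\le\epsilon .
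$$
*In particular, $\|\hat\Sigma-\Sigma\|_F\le\epsilon\sqrt{dp}$ and $\|\hat\Sigma-\Sigma\|\le\epsilon d$. If $m\ge C_0\sqrt{dp\log p}$, the estimator runs in polynomial time.*

*Proof.* Let $r$ be the least odd integer with $r\ge16/\gamma$, and let $q=\lfloor m/(r+2)\rfloor$. Draw $r$ independent uniform partitions of $[p]$ into $q$ groups whose sizes differ by at most one. The sketch consists of the $rq$ group indicators and two independent $q\times p$ normalized Gaussian matrices $B,B'$. Unused rows are zero.

Fix a group with indicator $\mathbf h$. The vector $\mathbf z=\Sigma\mathbf h$ is $s$-sparse, where
$$s=d\lceil p/q\rceil\le2dp/q\le q/4 .$$
The sketched samples determine $B\Sigma_n\mathbf h$ and $B'\Sigma_n\mathbf h$. The norm of $\mathbf h$ is at most $C\sqrt{p/q}$, and by (A2) the same holds w.o.p. for each $B^\top B\mathbf e_j$. So (A1) gives, w.o.p.,
$$
\|B^\top B(\Sigma_n\mathbf h-\mathbf z)\|_\infty\le\lambda:=C\tau\sqrt{\log p},\tag{1}
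$$
and likewise for $B'$.

We first choose a vector $\hat{\mathbf z}$ that satisfies (1) in place of $\mathbf z$. Write $\mathbf v=\hat{\mathbf z}-\mathbf z$.

- If $m\ge C_0\sqrt{dp\log p}$, choose such a vector of least $\ell_1$ norm, by linear programming. Since $\|\hat{\mathbf z}\|_1\le\|\mathbf z\|_1$, we have $\|\mathbf v\|_1\le2\sqrt s\|\mathbf v\|$. For large $C_0$, (A3) then gives $\|B\mathbf v\|\ge\|\mathbf v\|/8$.
- Otherwise, choose any such vector that is $s$-sparse. Then $\mathbf v$ is $2s$-sparse, so again $\|\mathbf v\|_1\le2\sqrt s\|\mathbf v\|$. Apply (A4) to each of the at most $p^{2s}$ sets of $2s$ columns. With probability at least $1-p^{-2}$, we get $\|B\mathbf v\|\ge(2e)^{-1}p^{-8s/q}\|\mathbf v\|$ for all $2s$-sparse $\mathbf v$.

Since $s\log p/q\le C\omega$, both cases give $\|B\mathbf v\|\ge ce^{-C\omega}\|\mathbf v\|$. On the other hand, (1) gives
$$\|B\mathbf v\|^2\le\|\mathbf v\|_1\|B^\top B\mathbf v\|_\infty\le4\lambda\sqrt s\|\mathbf v\|.$$
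Therefore $\|\mathbf v\|\le C\lambda\sqrt s\,e^{C\omega}$.

Next, set $\tilde{\mathbf z}=\hat{\mathbf z}+B'^\top B'(\Sigma_n\mathbf h-\hat{\mathbf z})$, so that
$$
\tilde{\mathbf z}-\mathbf z=(\mathbb I-B'^\top B')\mathbf v+B'^\top B'(\Sigma_n\mathbf h-\mathbf z).
$$
The matrix $B'^\top B'$ is the sample covariance of $q$ standard Gaussian vectors, and it is independent of $\mathbf v$. By (A1) and (1), w.o.p.
$$
\|\tilde{\mathbf z}-\mathbf z\|_\infty\le C\|\mathbf v\|\sqrt{\log p/q}+\lambda\le\epsilon/2 .
$$

Finally, fix $i\le j$. In each partition, take the group containing $i$ and the $j$th coordinate of its vector $\tilde{\mathbf z}$. Let $\tilde\Sigma_{ij}=\tilde\Sigma_{ji}$ be the median of these $r$ numbers. We have $z_j=\Sigma_{ij}$ unless the group contains some $i'\ne i$ with $\Sigma_{i'j}\ne0$. This has probability at most $2d/q\le p^{-\gamma/2}$, so it happens in a majority of the partitions with probability at most $2^rp^{-4}$.

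A union bound gives $\|\tilde\Sigma-\Sigma\|_{\max}\le\epsilon/2$ with probability at least $1-1/p$. We obtain $\hat\Sigma$ by setting to zero all entries of $\tilde\Sigma$ of magnitude at most $\epsilon/2$. ∎

Both the factor $p/m$ and the exponential factor are necessary.

**Theorem 3.2.** *For all $m$ and $n$, let $0<\theta\le c\min\{\tau\sqrt{\log p}\,e^{c\omega},(d\log p)^{-1/2}\}$. Then $\mathcal R_{\max}\ge\theta/2$ and $\mathcal R_F\ge c\theta\sqrt{dp}$. Moreover, no sketch and estimator recover the support with probability $9/10$ for all $\Sigma\in\mathcal S_d$ with unit diagonal and off-diagonal entries in $\{0,\pm\theta\}$.*

## 4 Covariance Sketching under Spectral Loss

We now improve the spectral bound of Theorem 3.1 from $d\tau$ to $\rho$, and then show that $\rho$ is optimal. The proofs of the lemmas in this section are in Appendix C. We write $a\lesssim b$ for $a\le Cb\log^Cp$.

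**Theorem 4.1.** *Let $m\ge C_0\sqrt{dp\log p}$. There are a sketch, not depending on $n$, and a polynomial-time estimator such that, for every $\Sigma\in\mathcal S_d$, with probability at least $1-2/p$,*
$$\|\hat\Sigma-\Sigma\|\lesssim\min\{\rho,1\}.$$

**Setup.** If $\rho\ge\log^{-2}p$, the zero estimator suffices. We may therefore assume $n\ge(p/m)^2\log^4p$. Apply Theorem 3.1 with half of the rows and half of the samples to obtain $\hat\Sigma_0$. Condition on a successful outcome. Then
$$V=\Sigma-\hat\Sigma_0$$
is a fixed $d$-distributed sparse matrix with $\|V\|_{\max}\lesssim\tau$, and it remains to estimate $V$.

Let $J$ be the largest integer with $4^{-J}\ge\max\{1/d,m/p\}$. For each level $l=0,\dots,J$, draw two independent row samples of rate $4^{-l}$. To each row sample $I$ attach $K+1$ independent *probes*.

A probe has its own batch of $N$ samples and its own normalized Gaussian matrices $F\in\mathbb R^{q\times|I|}$ and $B\in\mathbb R^{q\times p}$, where
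$$
q=\Big\lfloor\frac m{8(J+1)(K+1)}\Big\rfloor,\qquad N=\Big\lfloor\frac n{4(J+1)(K+1)}\Big\rfloor .
$$
The second half of the sketch consists of the maps $\mathbf x\mapsto(F\mathbf x_I,B\mathbf x)$ for all probes. Every sample is multiplied by the whole sketch, and the batches are formed only by the estimator. From its batch, a probe computes
$$
Z=F^\top F\,(\Sigma_N-\hat\Sigma_0)_I\,B^\top B .
$$

The following lemma says that a probe is more precise on a smaller row sample, and that its errors do not add up coherently.

**Lemma 4.2.** *Let $I$ be a row sample of rate $\mu\ge\max\{1/d,m/p\}$. Then w.o.p. $|I|\le2\mu p$, and each column of $V_I$ has $\lesssim\mu d$ nonzero entries. Given such an $I$, a probe satisfies the following.*

*(i) W.o.p., $\|Z-V_I\|_{\max}\lesssim\tau\sqrt\mu$.*

*(ii) For each fixed $M$ with $\|M\|_{\max}\le1$ and $\operatorname{supp}M\subseteq\operatorname{supp}V_I$, w.o.p. $\|M\odot(Z-V_I)\|\lesssim\rho\sqrt\mu$.*

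We also need to reconstruct a symmetric matrix from noisy rows. As in CUR decompositions (Drineas et al., 2008), one sample supplies a subspace and the other is used for regression.

**Lemma 4.3.** *Let $D$ be a fixed symmetric $p\times p$ matrix with rows of norm at most $b$, and let $\eta\ge Cb\sqrt{\log p/\mu}$. Let $T_1,T_2$ be sampling operators of rate $\mu$, and let $Y_1,Y_2$ be random matrices, with $T_2$ independent of $(T_1,Y_1)$. Let the columns of $E$ be the right singular vectors of $Y_1$ with singular values at least $\eta$, and put*
$$\hat D=E(T_2E)^\dagger Y_2 .$$
*Then w.o.p. the following holds. If the columns of $Y_1$ have norm at most $b$, and $\|Y_k-T_kD\|\le\eta$ for $k=1,2$, then $\|\hat D-D\|\le18\eta$.*

*Proof of Theorem 4.1.* Choose $\epsilon_0$ with $\|V\|_{\max}\le\epsilon_0\lesssim\tau$, large enough that the bound of Lemma 4.2(i) at level $l$ is at most $\epsilon_l=2^{-l}\epsilon_0$. Put $w_l=32K2^{-l}\epsilon_0$ for $l\ge-1$.

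**Splitting by magnitude.** Let $\psi(z)=z/(1+z^{2K})$. We claim that $\psi$ has no poles, and $|\psi|\le1$, on the strip $|\operatorname{Im}z|\le1/(4K)$. This is clear for $|z|\le1/2$. Every other point of the strip makes an angle at most $\pi/(4K)$ with the real axis. There $\operatorname{Re}z^{2K}\ge0$, so $|1+z^{2K}|\ge\max\{1,|z|^{2K}\}$, which proves the claim. Also, $|\psi(x)-x|\le4^{-K}$ for real $|x|\le1/2$.

Define $\psi_l(x)=w_l\psi(x/w_l)$ and $\phi_l=\psi_{l-1}-\psi_l$. Then $|\phi_l|\le3w_l$ on the strip $|\operatorname{Im}z|\le8\epsilon_l$. By Cauchy's estimate and the last bound on $\psi$,
$$
\frac{|\phi_l^{(j)}(x)|}{j!}\le\frac{3w_l}{(8\epsilon_l)^j}\quad(x\in\mathbb R,\ j\ge0),\qquad|\phi_l(x)|\le3w_l4^{-K}\quad(|x|\le2\epsilon_l).\tag{2}
$$
All these functions vanish at zero. So each matrix $D_l=\phi_l(V)$ is symmetric and supported in $\operatorname{supp}V$. Their sum telescopes to $\psi_{-1}(V)-\psi_J(V)$. Schur's test and the choice of $J$ give
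$$
\Big\|V-\sum_{l=0}^JD_l\Big\|\le d\,w_{-1}4^{-K}+d\,w_J\lesssim\rho.\tag{3}
$$

**Estimating the sampled rows.** Fix a level $l$, put $\mu=4^{-l}$, and let $I$ be one of its two row samples, with probes $Z_0,\dots,Z_K$. Let $G$ be the $0/1$ matrix marking the entries where $|Z_0|>\epsilon_l$. With all products and powers taken entrywise, define
$$
W=G\odot\sum_{j=0}^K\frac{\phi_l^{(j)}(Z_0)}{j!}\prod_{a=1}^j(Z_a-Z_0).
$$
Suppose that $\|Z_a-V_I\|_{\max}\le\epsilon_l$ for all $a$. Then $\operatorname{supp}G\subseteq\operatorname{supp}V_I$, and (2) gives $\|W\|_{\max}\le4w_l$.

We compare $W$ with the Taylor expansion of $\phi_l(V_I)$ around $Z_0$, using the identity
$$
\prod_{a=1}^j(Z_a-Z_0)-(V_I-Z_0)^j=\sum_{a=1}^j(Z_a-V_I)(V_I-Z_0)^{j-a}\prod_{a'=1}^{a-1}(Z_{a'}-Z_0).
$$
This gives
$$
W-(D_l)_I=\sum_{a=1}^KM_a\odot(Z_a-V_I)+W',
$$
where
$$
M_a=G\odot\sum_{j=a}^K\frac{\phi_l^{(j)}(Z_0)}{j!}(V_I-Z_0)^{j-a}\prod_{a'=1}^{a-1}(Z_{a'}-Z_0).
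$$
The remainder $W'$ is supported in $\operatorname{supp}V_I$. Where $G=1$, it is minus the tail of the Taylor series. Where $G=0$, it equals $-\phi_l(V_{ij})$ with $|V_{ij}|\le2\epsilon_l$. In both cases (2) bounds the entry by $3w_l4^{-K}$, so $\|W'\|\lesssim\tau\sqrt\mu$.

The matrix $M_a$ depends only on $Z_0,\dots,Z_{a-1}$. When these probes are $\epsilon_l$-accurate, $M_a$ is supported in $\operatorname{supp}V_I$ and
$$\|M_a\|_{\max}\le3w_l\sum_{j\ge1}(8\epsilon_l)^{-j}(2\epsilon_l)^{j-1}=16K.$$
Conditioning on these probes and applying Lemma 4.2(ii) to $Z_a$, for each $a$, we conclude that w.o.p.
$$
\|W-(D_l)_I\|\lesssim\rho\sqrt\mu.\tag{4}
$$

**Completing each level.** Let $Y_1,Y_2$ be the matrices $W/\sqrt\mu$ obtained from the two row samples of level $l$. Each column of $W$ has $\lesssim\mu d$ nonzero entries. Hence the columns of $Y_1$, like the rows of $D_l$, have norm at most some $b\lesssim w_l\sqrt d\lesssim\tau\sqrt{\mu d}$.

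Now $b\sqrt{\log p/\mu}\lesssim\tau\sqrt d\le\rho$. By (4), Lemma 4.3 applies with some $\eta\lesssim\rho$, and it produces $\hat D_l$ with $\|\hat D_l-D_l\|\lesssim\rho$. There are $O(\log p)$ levels, so by (3) the estimator
$$\hat\Sigma=\hat\Sigma_0+\sum_{l=0}^J\hat D_l$$
has error $\lesssim\rho$. Computing it requires linear programs, Taylor coefficients of rational functions, and singular value decompositions. ∎

### 4.1 Lower Bound via Sparse Imitation of Dense Matrices

Given $A$, let $U$ have orthonormal rows spanning the row space of $A$. Observing $A\mathbf x$ is equivalent to observing $U\mathbf x$. The *leverage scores* $\ell_i=\|U\mathbf e_i\|^2$ lie in $[0,1]$ and sum to at most $m$.

Call a sketch *flat* if, with probability at least $9/10$, all its leverage scores are at most $100m/p$. A Gaussian sketch with $C\log p\le m<p$ is flat, since its leverage scores have the $\mathrm{Beta}(m/2,(p-m)/2)$ law.

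**Theorem 4.4.** *If $m\le p/10$, then*
$$\mathcal R_{\rm op}\ge\frac{c}{\log p}\min\{\rho,1\}.$$
*If the sketch is required to be flat, or to be deterministic, the same bound holds with $d\tau$ in place of $\rho$.*

Fix disjoint sets $S_1,S_2\subseteq[p]$ of size $p'=\lfloor p/3\rfloor$. For a matrix $X$ indexed by $S_1\times S_2$, put
$$
\Sigma(X)=\mathbb I+\sum_{i,j}X_{ij}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).
$$
Let $\mathbb P_X$ be the law of the $n$ sketched samples under $\Sigma(X)$, given $A$. If $\Sigma(X)$ is not positive semidefinite, use the Gaussian law with covariance $U\Sigma(X)U^\top$ when that matrix is positive semidefinite, and $\mathbb P_0$ otherwise.

The first lemma below constructs random variables that are usually zero, but whose moments are those of a deterministic shift. The second shows that the data cannot tell the difference.

**Lemma 4.5.** *Let $0<\delta\le1/(2K)$. There are probability measures $Q_t$ on $[-2,2]$, for $|t|\le\delta$, with the following properties. The mean of $Q_t$ is $t$, its mass outside zero is at most $12K\delta$, and its first $K$ moments equal those of $Q_0$ shifted by $t$. Moreover, $Q_0$ is supported on $[-1,1]$.*

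**Lemma 4.6.** *Let $\|X\|\le1/4$ and $0<\theta\le1/20$. Suppose that the cell $(i,j)$ satisfies $n\theta^2\ell_i\ell_j\le(\log p)/144$. If two laws for $t\in[-2,2]$ have the same first $K$ moments, then the corresponding mixtures of $\mathbb P_{X+\theta t\mathbf e_i\mathbf e_j^\top}$ are within $p^{-3}$ in total variation.*

*Proof of Theorem 4.4.* By Theorem 3.2,
$$\mathcal R_{\rm op}\ge\mathcal R_F/\sqrt p\ge c\min\{\tau\sqrt{d\log p},\ 1/\sqrt{\log p}\}.$$
This gives the first term of $\rho$. It also proves the entire theorem when $d\le C\log^2p$, so assume $d>C\log^2p$.

**The prior.** Put
$$
\delta=\frac d{100Kp},\qquad\theta=\min\Big\{\frac1{120}\sqrt{\frac{p\log p}{mn}},\ \frac1{20d}\Big\}.
$$
Draw $\mathbf u$ uniformly from $[-1,1]^{S_1}$. Given $\mathbf u$, draw independent entries $\Gamma_{ij}\sim Q_{\delta u_i}$, and take $\Sigma=\Sigma(\theta\Gamma)$. This prior does not depend on the realization of $A$.

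Each $\Gamma_{ij}$ is nonzero with probability at most $d/(8p)$. By Chernoff's bound, with probability at least $1-p^{-3}$, every row and column of $\Gamma$ has at most $d/2$ nonzero entries. In that case $\Sigma\in\mathcal S_d$.

**An accurate estimator finds $\mathbf u$.** Suppose that an estimator achieves spectral error $r$ in the sense of Definition 1. Let $\hat X$ be its $S_1\times S_2$ block, and put $\hat{\mathbf u}=\hat X\mathbf 1/(\theta\delta p')$. When the estimator succeeds,
$$
\|\hat{\mathbf u}-\mathbf u\|\le\frac r{\theta\delta\sqrt{p'}}+\frac{\|(\Gamma-\delta\mathbf u\mathbf 1^\top)\mathbf 1\|}{\delta p'} .
$$
Each $\Gamma_{ij}$ has conditional variance at most $48K\delta$. So the last term has second moment at most $48K/\delta=4800K^2p/d$. Let $c_1$ be a small constant, chosen below. Since $d>C\log^2p$ with $C$ large, Markov's inequality shows that
$$
\|\hat{\mathbf u}-\mathbf u\|\le\frac r{\theta\delta\sqrt{p'}}+\frac{c_1}2\sqrt{p'}\quad\text{with probability at least }0.7.\tag{5}
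$$

**The data do not determine $\mathbf u$.** Condition on $A$, and let $H=\{i:\ell_i>100m/p\}$, so that $|H|\le p/100$. Every cell outside $H\times H$ has $\ell_i\ell_j\le100m/p$, and therefore satisfies the hypothesis of Lemma 4.6.

Given $\mathbf u$, replace these entries of $\Gamma$, one at a time, by $\delta u_i+\Gamma'_{ij}$ with independent $\Gamma'_{ij}\sim Q_0$. At each step, condition on all the other entries. With probability at least $1-p^{-3}$ they have absolute row and column sums at most $d+\delta p'\le2d$. After multiplication by $\theta$ they then form a matrix of norm at most $1/4$, and Lemma 4.6 applies. In total, the joint law of $\mathbf u$ and the data changes by at most $2/p$ in total variation.

After these replacements, the matrix equals $\delta\mathbf u\mathbf 1^\top$ plus a random matrix whose law depends on $\mathbf u$ only through $\mathbf u_{H\cap S_1}$. The first summand affects $U\Sigma U^\top$ only through $\sum_iu_iU\mathbf e_i$. So the law of the data now depends on $\mathbf u$ only through at most $m+|H|\le\lfloor p'/2\rfloor$ linear forms. Thus $\hat{\mathbf u}$ is a randomized function of an orthogonal projection of $\mathbf u$ of rank $\lfloor p'/2\rfloor$.

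Fix the randomness of this function, and consider the points of the cube with $\|\hat{\mathbf u}-\mathbf u\|\le c_1\sqrt{p'}$. Their projections lie in a ball of radius $\sqrt{p'}$, and each fiber lies in a ball of radius $c_1\sqrt{p'}$. These points therefore have volume at most $C^{p'}c_1^{p'/2}$. For a small absolute constant $c_1$, this is less than a tenth of the volume of the cube.

In the original model, then, $\|\hat{\mathbf u}-\mathbf u\|\le c_1\sqrt{p'}$ has probability at most $0.1+2/p$. Comparing with (5) gives
$$
r\ge\frac{c_1\theta\delta p'}{2}\ge\frac{c\,\theta d}{\log p},
$$
which yields the second term of $\rho$.

**Flat and deterministic sketches.** For a flat sketch, $H$ is empty except with probability $0.1$, and adding this to $0.1+2/p$ still leaves less than $0.7$. For a deterministic sketch, we can choose $S_1$ and $S_2$ disjoint from $H$. In both cases every cell has $\ell_i\ell_j\le(100m/p)^2$. The same argument then applies with $\theta=\min\{\tau\sqrt{\log p}/1200,\ 1/(20d)\}$. ∎

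**Remark 4.7.** Without compression, the sample covariance has spectral error $O(\sqrt{p/n})$ for $n\ge p$, whatever the value of $d$. Theorem 4.4 shows that this fallback is lost as soon as $m\le p/10$. For $d\gg\sqrt p$, compression by a constant factor therefore increases the error by a factor of about $d/\sqrt p$.

## A Missing Preliminaries

**Standard Facts.** In (A2)–(A4), $B$ is a $q\times j$ normalized Gaussian matrix.

**(A1)** (Bernstein's inequality.) If $\|\Sigma\|\le2$ and $N\ge\log p$, then for fixed $\mathbf u,\mathbf v$, w.o.p.
$$|\mathbf u^\top(\Sigma_N-\Sigma)\mathbf v|\le C\|\mathbf u\|\|\mathbf v\|\sqrt{\log p/N}.$$

**(A2)** With probability at least $1-e^{-q/2}$, we have $\|B\|\le2+\sqrt{j/q}$.

**(A3)** (Raskutti et al., 2010.) If $j=p$, then with probability at least $1-Ce^{-cq}$, for all $\mathbf v$,
$$\|B\mathbf v\|\ge\|\mathbf v\|/4-9\sqrt{\log p/q}\,\|\mathbf v\|_1.$$

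**(A4)** (Halko et al., 2011, Proposition A.3.) If $2\le j\le q/2$ and $0<t\le1/(2e)$, then the least singular value of $B$ is at most $t$ with probability at most $(2et)^{q/2}$.

**(A5)** (Chen et al., 2012, Theorem A.1, after symmetrization and dilation.) Let $Y_t$ be independent centered random matrices with at most $p$ rows and columns. Put $\sigma^2=\max\{\|\sum_t\mathbb EY_tY_t^\top\|,\|\sum_t\mathbb EY_t^\top Y_t\|\}$. For $k\ge2\log(2p)$,
$$
\Big(\mathbb E\Big\|\sum_tY_t\Big\|^k\Big)^{1/k}\le C\sqrt k\,\sigma+Ck\big(\mathbb E\max_t\|Y_t\|^k\big)^{1/k}.
$$
Taking $k=C\log p$ and applying Markov's inequality gives a bound that holds w.o.p.

**(A6)** (Fano's inequality for a general prior; see Chen et al., 2016.) Suppose that every fixed guess about a random parameter succeeds with probability at most $\beta$. Then a guess based on data succeeds with probability at most $(\mathcal I+\log2)/\log(1/\beta)$, where $\mathcal I$ is the mutual information between the parameter and the data.

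**Proof of Lemma 2.1.** Put $X=M\odot\xi\zeta^\top=\operatorname{diag}(\xi)M\operatorname{diag}(\zeta)$, and let $\mathbf m_j$ be the columns of $M$. For a unit vector $\mathbf y$, the vectors $\mathbf y\odot\mathbf m_j$ are $s$-sparse. By Cauchy–Schwarz and the Gaussian fourth moment,
$$
\mathbb E\|X^\top\mathbf y\|^2=\sum_j\mathbb E\big[\zeta_j^2\langle\xi,\mathbf y\odot\mathbf m_j\rangle^2\big]\le3\alpha^2\beta^2\sum_j\|\mathbf y\odot\mathbf m_j\|^2\le3s\alpha^2\beta^2 .
$$
The same bound holds for $X\mathbf y$. So the $N$ centered copies of $X$ have $\sigma^2\le3Ns\alpha^2\beta^2$.

Also, $\|X\|\le s\|\xi\|_\infty\|\zeta\|_\infty$, which has $L_k$ norm at most $Cks\alpha\beta$ for $k=C\log p$. By (A5), the quantity in the lemma is w.o.p. at most
$$C\alpha\beta\big(\sqrt{ks/N}+k^2sN^{1/k-1}\big).$$
If $N\le p^2$, then $N^{1/k}\le C$. Otherwise, $sN^{1/k-1}\le sN^{-3/4}\le\sqrt{s/N}$. ∎

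**Proof of Lemma 2.2.** Fix a unit vector $\mathbf y$. The matrix $B(\mathbb I-\mathbf y\mathbf y^\top)$ is independent of $B\mathbf y$. Hence $B^\top B\mathbf y$ has the law of
$$\|B\mathbf y\|^2\mathbf y+q^{-1/2}\|B\mathbf y\|(\mathbb I-\mathbf y\mathbf y^\top)\mathbf g,$$
where $\mathbf g$ is an independent standard Gaussian vector.

By (A2), $\|B\mathbf y\|\le3$ except with probability $e^{-q/2}$. By Gaussian concentration, $\|X(\mathbb I-\mathbf y\mathbf y^\top)\mathbf g\|\le\|X\|_F+\|X\|\sqrt{2t}$ except with probability $e^{-t}$. Take $t=Cs\log p$, and apply a union bound over $1/2$-nets of all $s$-dimensional coordinate spheres, which have at most $(5p)^s$ points in total. Passing from the nets to the spheres costs a factor of two. ∎

**Proof of Lemma 2.3.** Let $\mathbf v_i=(X^\top X+\eta_0^2\mathbb I)^{-1/2}X^\top\mathbf e_i$. Then $\sum_i\mathbf v_i\mathbf v_i^\top\preceq\mathbb I$ and $\|\mathbf v_i\|^2\le\mu/(C^2\log p)$. Put $Y_i=(\mathbf 1_{i\in I}/\mu-1)\mathbf v_i\mathbf v_i^\top$. Both $\|Y_i\|$ and $\sigma^2$ are at most $1/(C^2\log p)$. By (A5), w.o.p. $\|\sum_iY_i\|\le1/2$, which is the claim. ∎

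## B Missing Details from Section 3

**Proof of Theorem 3.2.** We use the notation $p'$, $\Sigma(X)$, $U$ and $\ell_i$ from Section 4.1. Let $k=\lceil(d-1)p'/8\rceil$. Choose $k$ cells of $S_1\times S_2$ in turn, each uniformly among the empty cells whose row and column contain fewer than $d-1$ chosen cells. Give these cells independent random signs, and call the resulting matrix $X$. The prior is $\Sigma=\Sigma(\theta X)$.

At each step, at most $p'/8$ rows and $p'/8$ columns are full, so at least $p'^2/2$ cells are available. Call a set of $k$ cells a *successful guess* if it contains at least $3k/4$ cells of $\operatorname{supp}X$. Any fixed set succeeds with probability at most
$$
2^k(2k/p'^2)^{3k/4}\le p^{-\gamma k/2}.\tag{6}
$$

An estimator produces a successful guess if it recovers the support, or if its entrywise error is below $\theta/2$. The same holds if its Frobenius error is below $\theta\sqrt k/4$. Indeed, the sign matrix with $k$ nonzero entries nearest to its rescaled block then differs from $X$ in fewer than $k/4$ cells.

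By (A5), $\|X\|\le C\sqrt{d\log p}$ with probability at least $0.99$. On this event $\|\theta X\|\le1/2$ and $\Sigma\in\mathcal S_d$. If the theorem failed, some guess would therefore succeed with probability at least $0.89$.

Condition on $A$, and let $M=U(\Sigma-\mathbb I)U^\top$. By symmetry, each cell is chosen with probability $k/p'^2$. Since the signs are independent,
$$
\mathbb E\|M\|_F^2\le\frac{\theta^2k}{p'^2}\sum_{i,j}4\ell_i\ell_j\le\frac{4\theta^2km^2}{p'^2}.
$$
Condition further on the event that $\|\theta X\|\le1/2$ and $\|M\|_F\le R:=20\theta m\sqrt k/p'$. This event has probability at least $0.98$, so the conditioning at most doubles (6).

The data are $n$ samples from $N(0,\mathbb I+M)$. When $\|M\|,\|M'\|\le1/2$, the Kullback–Leibler divergence between the corresponding laws of the data is at most $Cn\|M-M'\|_F^2$. Write $\theta=x\tau\sqrt{\log p}$. Comparing with $M'=0$ gives
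$$
\mathcal I\le CnR^2\le Cx^2k\log p.\tag{7}
$$

For a second bound, following Yang and Barron (1999), compare instead with the uniform mixture over an $(m/\sqrt n)$-net of the possible matrices $M$. These matrices lie in a ball of radius $R$ in dimension at most $m^2$, so
$$
\mathcal I\le m^2\log(1+2R\sqrt n/m)+Cm^2\le m^2\big(\log(1+Cx\sqrt\omega)+C\big).\tag{8}
$$

We have $k\log p\ge c\omega m^2$, and by hypothesis $x\le ce^{c\omega}$ with a constant that we may take small. Use (8) when $\omega$ exceeds a large constant, and (7) otherwise. In both cases $\mathcal I\le(\gamma k\log p)/8$. By (A6), the conditional probability of a successful guess is at most $1/2$. The overall probability is then at most $0.52$, a contradiction. ∎

## C Missing Details from Section 4

**Proof of Lemma 4.2.** The claims about $I$ follow from Chernoff's bound, since $\mu p\ge m$ and $\mu d\ge1$. Together with Schur's test, they give
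$$
\|V_I^\top\|_{(1)}\lesssim\tau\sqrt d,\quad\|V_I\|_{(1)}\lesssim\tau\sqrt{\mu d},\quad\|V_I\|\lesssim\tau d\sqrt\mu,\quad\|V_I\|_F\lesssim\tau\sqrt{\mu dp}.
$$
We will use $m\lesssim q$, $n\lesssim N$, and $d/m\le m/p\le\mu$. Also, $q\ge Cd\log p$, because $m/d\ge p^{\gamma/2}$. Decompose
$$
Z-V_I=F^\top F(\Sigma_N-\Sigma)_IB^\top B+(F^\top F-\mathbb I)V_IB^\top B+V_I(B^\top B-\mathbb I).
$$
Each term is a centered sample cross-covariance of Gaussian vectors. We apply Lemma 2.1 to each one, with $s=1$ and single-entry masks for (i), and with $s=d$ for (ii).

*First term.* Given $F$ and $B$, take $(\xi,\zeta)=(F^\top F\mathbf x_I,B^\top B\mathbf x)$, with $N$ copies. By (A2) and Lemma 2.2, we may use
$$\alpha=\sqrt2\|F\|\|F\|_{(d)}\lesssim\sqrt{\mu p/m},\qquad\beta=\sqrt2\|B\|\|B\|_{(d)}\lesssim\sqrt{p/m}.$$
The resulting bound is $\lesssim\tau\sqrt\mu(\sqrt s+s/\sqrt n)$. Since $1/\sqrt n\le\sqrt{m/p}$, this suffices for both (i) and (ii).

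*Second term.* Given $B$, take $(\xi,\zeta)=(\mathbf g,B^\top BV_I^\top\mathbf g)$, where $\mathbf g$ runs over the $q$ rows of $\sqrt qF$. Here $\alpha=1$ and $\beta=\|V_IB^\top B\|_{(s)}$.

For $s=1$, Lemma 2.2 gives $\beta\lesssim\tau\sqrt{\mu dp/m}$, so the bound is $\lesssim\tau\sqrt\mu\cdot\sqrt{dp}/m\le\tau\sqrt\mu$. For $s=d$, it gives $\beta\lesssim\tau\sqrt\mu(d+\sqrt{dp/m})$, so the bound is
$$
\lesssim\tau\sqrt\mu\Big(d\sqrt{d/m}+\sqrt d\cdot\frac{\sqrt{dp}}m\Big)\le\rho\sqrt\mu .
$$

*Third term.* Take $(\xi,\zeta)=(V_I\mathbf g,\mathbf g)$, where $\mathbf g$ runs over the rows of $\sqrt qB$. Here $\alpha=\|V_I^\top\|_{(s)}$ and $\beta=1$. For $s=1$, the bound is $\lesssim\tau\sqrt{d/m}\le\tau\sqrt\mu$. For $s=d$, it is $\lesssim\tau d\sqrt\mu\sqrt{d/m}\le\rho\sqrt\mu$. ∎

**Proof of Lemma 4.3.** We may assume $\eta\ge2\eta_0$, with $\eta_0$ as in Lemma 2.3. Applying that lemma to $D$ and $T_1$ gives
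$$
\|D\mathbf y\|\le\sqrt2\|Y_1\mathbf y\|+2\eta\|\mathbf y\|\quad\text{for all }\mathbf y.\tag{9}
$$
Let $\Lambda$ be the diagonal matrix of retained singular values, and let $R=(\mathbb I-EE^\top)D$. By (9) and the symmetry of $D$,
$$\|R\|=\|D(\mathbb I-EE^\top)\|\le4\eta,\qquad\|\Lambda^{-1}E^\top D\|=\|DE\Lambda^{-1}\|\le4 .$$

The matrix $E\Lambda$ equals $Y_1^\top$ times a matrix with orthonormal columns, so its rows have norm at most $b$. It follows that the rows of $E$ have norm at most $b/\eta$, and that the rows of $R=D-(E\Lambda)(\Lambda^{-1}E^\top D)$ have norm at most $5b$.

Both $E$ and $R$ are independent of $T_2$. By Lemma 2.3, the least singular value of $T_2E$ is at least $1/2$, and $\|T_2R\|\le6\eta$. Therefore
$$
\hat D-D=-R+E(T_2E)^\dagger\big(T_2R+Y_2-T_2D\big)
$$
has norm at most $4\eta+2(6\eta+\eta)=18\eta$. ∎

**Proof of Lemma 4.5.** Let $f(x)=\sum_{j\le K}a_jx^j$ satisfy $|f|\le1$ on $[-1,1]$. Bernstein's bound on the growth of polynomials gives
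$$|f(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^K\le e^{K|z|}\quad\text{for all complex }z.$$
Cauchy's estimate on the circle $|z|=1/K$ yields $|a_j|\le eK^j$. By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma_j$ on $[-1,1]$, of total variation at most $eK^j$, such that $\int f\,d\sigma_j=a_j$ for every polynomial $f$ of degree at most $K$.

Let $\nu$ be the sum of $\sum_{j=1}^K\delta^j|\sigma_j|$ and its reflection about zero. Its mass $\|\nu\|$ is at most $4eK\delta\le12K\delta$. Writing $\Delta_x$ for the point mass at $x$, define
$$
P_t=\frac1{1+\|\nu\|}\Big(\Delta_{-t}+\nu-\sum_{j=1}^K(-t)^j\sigma_j\Big),\qquad|t|\le\delta .
$$
Since $\nu$ dominates the last sum, $P_t$ is nonnegative and has mass at least $1-\|\nu\|$ at $-t$. For every $f$ of degree at most $K$,
$$\int f\,dP_t=\frac{f(0)+\int f\,d\nu}{1+\|\nu\|},$$
which does not depend on $t$. So the $P_t$ are probability measures on $[-1,1]$ with the same first $K$ moments. Their mean is zero, because $P_0$ is symmetric. Let $Q_t$ be $P_t$ shifted by $t$. ∎

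**Proof of Lemma 4.6.** Whiten the data using $U\Sigma(X)U^\top\succeq\frac34\mathbb I$. The covariance at parameter $t$ becomes $\mathbb I+tM$, where $\|M\|_F\le3\theta\sqrt{\ell_i\ell_j}$. Let $L_t$ be the likelihood ratio of the $n$ samples with respect to $t=0$. Diagonalizing $M$ and computing the Gaussian integral gives
$$
\mathbb E_0[L_tL_{t'}]=\det(\mathbb I-tt'M^2)^{-n/2}=\sum_{k\ge0}c_k(tt')^k,\qquad c_k\ge0 .
$$
Since $16\|M\|^2\le1/2$, we have $\sum_kc_k16^k\le\exp(16n\|M\|_F^2)\le p$.

Let $Q,Q'$ be the two laws, with moments $m_k,m_k'$. Then
$$
\mathbb E_0\Big(\int L_t\,d(Q-Q')(t)\Big)^2=\sum_{k>K}c_k(m_k-m'_k)^2\le4\sum_{k>K}c_k4^k\le4^{-K}p\le p^{-7}.
$$
By Cauchy–Schwarz, the total variation distance is at most $p^{-3}$. ∎
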